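# Matrix Completion in Group Testing: Optimal Sampling under Rare Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix completion in group testing (MCGT), introduced by Tran and Bui, the entries of a $t\times n$ Bernoulli($p$) measurement matrix are erased independently with probability $q$. The matrix must be recovered exactly from its Boolean products with $s$ known sample vectors. We ask how small $s$ can be. We work in the usual regime of group testing, $p=n^{-\Omega(1)}$ and $t=\Theta(p^{-1}\log n)$, and assume $q\le 1/2$ and $k:=npq=n^{\Omega(1)}$.

When $q\to0$, we prove that the optimal number of adaptively chosen samples is
$$(1+o(1))\,\frac{k\log_2(1/p)}{1-k^{-1/(tp)}}.$$
The numerator is the counting bound. The denominator is an unavoidable loss caused by the ones that remain visible. A polynomial-time strategy attains this threshold in two rounds, and no strategy attains it in one.

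For samples chosen independently of the matrix and its erasures, as in the original model, we prove that the optimal number is $(1+o(1))\,np\ln(tk)/\ln^22$. Choosing the samples after seeing the partially erased matrix therefore saves a factor of order $1/q$, and no more.

## I. Introduction

Group testing finds a few defective items among many by testing pools, each of which is positive exactly when it contains a defective [2]. The pools are the rows of a measurement matrix. Tran and Bui [1] asked how this matrix can be repaired from known inputs and their outcomes when some of its entries have been lost. They bounded the success probability of several decoders on uniformly random inputs. We study how far the number of inputs can be reduced by any method.

Formally, let $\mathbf M=(m_{ij})\in\{0,1\}^{t\times n}$ have independent Bernoulli($p$) entries. The *missing matrix* $\mathbf G$ is obtained by erasing each entry independently with probability $q$. We identify a *sample* $\mathbf x\in\{0,1\}^n$ with its support $C\subseteq[n]$. Its *outcome* is $\mathbf y=\mathbf M\odot\mathbf x$, where $y_i=\bigvee_{j\in C}m_{ij}$. A decoder receives $\mathbf G$, the $s$ samples and their outcomes, and succeeds if it outputs $\mathbf M$.

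We compare three kinds of strategies. All of them know $p$ and $q$, may be randomized, and may use samples of any weight.

- An *oblivious* strategy chooses its samples independently of $(\mathbf M,\mathbf G)$. The random weight-$d$ samples of [1] are an example.
- An *informed one-round* strategy chooses all its samples after seeing $\mathbf G$.
- An *adaptive* strategy may also use earlier outcomes.

Throughout, $n\to\infty$ and, for a fixed $c\in(0,1)$,
$$p\le n^{-c},\qquad c\ln n\le tp\le c^{-1}\ln n,\qquad q\le\tfrac12,\qquad k:=npq\ge n^{c}. \tag{1}$$
The first two conditions cover the standard designs for $d=n^{\theta}$ defectives, $0<\theta<1$, which have $p=\Theta(1/d)$ and $t=\Theta(d\log n)$. The last says that each row loses polynomially many ones.

### A. Motivation

For $p=\Theta(1/d)$, the COMP bound of [1] gives recovery from $O(np\log n)$ samples. The erased entries carry about $tk\log_2(1/p)$ bits and an outcome has $t$ bits, so counting requires only $k\log_2(1/p)$ samples. These bounds differ by a factor of order $1/q$. They leave open whether a slightly damaged matrix is much cheaper to repair than a badly damaged one.

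Over the reals, the known entries could be subtracted from each outcome. In a Boolean product, a known one forces its row to be positive. When $q$ is small, a random sample light enough to avoid the known ones rarely meets an erased one. A useful sample must instead consist of many columns whose known ones all avoid a large common set of rows. We show that the size of these rectangles determines the answer.

### B. Related work

*1) Group testing.* For $d=n^\theta$ defectives, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3] proved that the non-adaptive threshold is $\max\{d\log_2(n/d),\,d\ln d/\ln^22\}$ and that two rounds attain the first term. Bay, Price and Scarlett [4] extended the non-adaptive result to denser regimes. MCGT reduces to group testing on the erased entries [1], but one sample then generates up to $t$ tests, which cannot be chosen separately. These thresholds therefore do not determine the number of samples.

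We use several ideas from this literature.

- The spatially coupled layout and the weighted scores in Section III come from [3].
- Finishing an approximate solution in a second round follows Scarlett [5]. Approximate recovery without false positives was studied in [6].
- Our one-round lower bounds adapt the method of disguised items [3], [4], [7], [8].
- Our one-round upper bounds use the DD decoder [9] with designs modelled on [10].

*2) Matrix recovery.* Banerjee et al. [11] correct misspecified pooling matrices from real-valued measurements. Amsel et al. [12] study the approximation of real matrices with a prescribed sparsity pattern from matrix-vector products. Both settings are linear.

*3) Rectangle covers.* Choosing rows at random and keeping the columns that vanish on them is a classical way to cover the zeros of a sparse matrix; see Alon [13]. We use a reweighted version, and show that its parameters can be pushed to the information-theoretic limit of MCGT as $q\to0$.

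### C. Notation

A *hidden one* is an erased entry of value 1, and a *visible one* is an unerased entry of value 1.

| Notation | Definition |
|---|---|
| $k=npq$ | Expected number of hidden ones in a row |
| $w=tp(1-q)$ | Expected number of visible ones in a column |
| $S_j$ | Set of rows in which column $j$ has a visible one |
| $z_j$ | Number of hidden ones in column $j$ |
| $\rho$ | $1-k^{-1/w}$ |
| $\rho_\delta$ | $1-k^{-(1+\delta)/w}$ |
| $s^*$ | $k\log_2(1/p)/\rho$ |

By (1), for large $n$ we have $1/p\le t\le n$ and $1-e^{-c^2}\le\rho\le1-e^{-2/c}$. Concavity gives $\rho_\delta\le(1+\delta)\rho$ for $\delta\ge0$, and $\rho_{-\delta}\ge(1-\delta)\rho$ for $0\le\delta\le1$.

We write w.h.p. for probability $1-o(1)$ and w.v.h.p. for probability $1-n^{-\omega(1)}$. Union bounds over polynomially many events of the second kind are implicit. Asymptotic estimates are uniform over rows, columns and samples.

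If $Z$ is a sum of independent variables in $[0,\zeta]$, then for $x>0$ and $0<\eta\le1$ the Chernoff bounds give
$$\Pr(Z\ge x)\le(e\,\mathbb EZ/x)^{x/\zeta},\qquad \Pr(|Z-\mathbb EZ|\ge\eta\,\mathbb EZ)\le2e^{-\eta^2\mathbb EZ/(3\zeta)}. \tag{2}$$
In particular, $Z\sim\mathbb EZ$ w.v.h.p. if $\mathbb EZ/\zeta\ge n^{\Omega(1)}$. Also, $Z=o(x)$ w.v.h.p. if $\mathbb EZ=o(x)$ and $x/\zeta\ge n^{\Omega(1)}$. By negative association, (2) remains true when balls are thrown independently into bins and the summands are nonincreasing functions of distinct bin counts [14]. We also use Harris's inequality: increasing functions of independent bits are nonnegatively correlated [15].

Column $j$ is *regular* if $\big||S_j|-w\big|\le w^{2/3}$. For such a column and bounded $\delta>-1$,
$$(1-\rho_\delta)^{|S_j|}=k^{-1-\delta+o(1)}. \tag{3}$$
By Chebyshev's inequality, a column is regular with probability $1-o(1)$, even given one of its entries in $\mathbf M$ and $\mathbf G$. Hence, w.v.h.p., every row has $o(k)$ hidden ones in irregular columns.

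### D. Contributions

All results assume (1). The sample counts below hold up to a factor $1\pm\varepsilon$ for every fixed $\varepsilon>0$.

1. Every adaptive strategy needs $s^*/(1+O(q))$ samples (Theorem 1).
2. Two rounds and polynomial time suffice with $s^*$ samples (Theorem 2). Thus $s^*$ is the sharp adaptive threshold when $q\to0$.
3. The sharp oblivious threshold is $np\ln(tk)/\ln^22$ (Theorem 3). For $p=\Theta(1/d)$, the order of the sample bound of [1] therefore cannot be improved within its model.
4. When $q\to0$, the optimal informed one-round strategy uses between $1/\ln^22$ and $e$ times $k\ln(tk)/\rho$ samples. The lower value is exact when $tq\to0$ (Theorem 4).

For example, let $d=n^\theta$, $p=(\ln2)/d$ and $t\sim d\log_2(n/d)$, and let $q\to0$ with $q=n^{-o(1)}$. Then $\rho\to1-1/e$, so the best repair costs $e/(e-1)$ times the counting bound.

## II. Information gain from one sample

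In this section, we show that every sample either leaves few rows undetermined or meets few hidden ones. Counting the possible outcomes then gives the adaptive lower bound.

### A. Free rows

**Definition 1.** Row $i$ is *free* for a sample $C$ if $i\notin S_j$ for every $j\in C$.

This is the second of the two conditions defining an informative pair in [1]. A row that is not free has outcome 1. The next lemma holds for all samples at once, so it applies even to samples that depend on the hidden ones.

**Lemma 1.** Fix $\gamma>0$, let $\delta=\Theta(1)$ be positive, and set $z=\gamma\delta\ln k$. W.h.p., every $C\subseteq[n]$ with at least $\rho_\delta t$ free rows satisfies
$$\sum_{j\in C,\ j\text{ regular}}\min(z_j,z)\le\gamma t.$$

*Proof.* Fix $R\subseteq[t]$ with $|R|\ge\rho_\delta t$. Let $Z$ be the sum of $\min(z_j,z)$ over all regular $j$ with $S_j\cap R=\emptyset$.

Given its size, $S_j$ is uniform, so it avoids $R$ with probability at most $(1-\rho_\delta)^{|S_j|}$. Given $S_j$, the mean of $z_j$ is at most $tpq/(1-p)$. Hence (3) gives $\mathbb EZ\le tk^{-\delta+o(1)}$. The columns are independent, so (2) yields
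$$\Pr(Z\ge\gamma t)\le\exp\!\Big(-(\delta-o(1))\frac{\gamma t\ln k}{z}\Big)=e^{-(1-o(1))t}.$$
Take a union bound over the at most $2^t$ sets $R$, and apply the result to the set of free rows of $C$. ∎

### B. The adaptive lower bound

**Theorem 1.** Assume (1). There is a constant $B=B(c)$ such that, for every fixed $\varepsilon\in(0,1)$, every adaptive strategy using
$$s\le(1-\varepsilon)\frac{s^*}{1+Bq}$$
samples succeeds with probability $o(1)$.

*Proof.* Choose $\gamma=\gamma(c)\in(0,1/2)$ whose binary entropy satisfies $H_2(\gamma)\le1-e^{-c^2}$. Set $B=2/(\gamma c^2)$, $\delta=Bq+\varepsilon$ and $z=\gamma\delta\ln k$. By (1), $z\ge2tpq+\gamma\varepsilon\ln k$.

Call a hidden one *exceptional* if its column $j$ is irregular or has $z_j>z$. By Chebyshev's inequality, a given hidden one is exceptional with probability $o(1)$. By Markov's inequality and (2), there is $\eta=o(1)$ such that the following hold w.h.p.:

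- the conclusion of Lemma 1;
- there are at most $\eta tk$ exceptional ones;
- there are at least $(1-\eta)tk$ hidden ones.

Call such a pair $(\mathbf M,\mathbf G)$ *typical*.

Fix $\mathbf G$ and the random choices of the strategy, which becomes a decision tree. Fix also a set $T$ of entries, and consider the typical completions of $\mathbf G$ whose set of exceptional ones is $T$. We claim that every sample $C$ has at most $2^{\rho_\delta t}$ outcomes on these completions.

This is clear if $C$ has fewer than $\rho_\delta t$ free rows. Otherwise, by Lemma 1, its columns contain at most $\gamma t$ non-exceptional hidden ones. The outcome is then determined by $\mathbf G$, $T$ and a set of at most $\gamma t$ rows. There are at most $2^{H_2(\gamma)t}\le2^{\rho_\delta t}$ such sets, which proves the claim.

The tree therefore recovers at most $2^{\rho_\delta ts}$ typical completions for each $T$. There are at most $(tn+1)^{\eta tk}$ choices of $T$. Given $\mathbf G$, each typical completion has probability at most $p^{(1-\eta)tk}$. Since
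$$\rho_\delta s\le(1+\varepsilon)(1+Bq)\rho s\le(1-\varepsilon^2)k\log_2(1/p),$$
the success probability is at most
$$o(1)+(tn+1)^{\eta tk}\,p^{(\varepsilon^2-\eta)tk}=o(1).\qquad∎$$

## III. On the number of samples in two rounds

We first construct samples with prescribed free rows. Lemma 2 shows that they finish the recovery cheaply once most hidden ones are known, and Lemma 3 shows that they load all rows evenly. Proposition 1 then finds most hidden ones in one round, which gives Theorem 2.

### A. Construction

**Definition 2 (Rectangle sample).** Let $J\subseteq[n]$. For $j\in J$, let $S'_j$ be a set of rows in which column $j$ is known to be 1. Unless stated otherwise, $S'_j=S_j$. A *$(\sigma,\lambda)$-sample on $J$* is drawn in two steps.

1. Put each row into a set $R$ independently with probability $\sigma$.
2. Put each $j\in J$ with $S'_j\cap R=\emptyset$ into $C$ independently with probability $\min\{1,\lambda(1-\sigma)^{-|S'_j|}\}$.

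The sample $C$ is *aimed at* the rows of $R$.

Let $\mathcal E$ be the event that every column of $\mathbf M$ has at most $D\ln n$ ones, any two columns share at most $D$ ones, and every row has at most $2k$ hidden ones and $2nq$ erased entries. Since $tp^2\le n^{-c+o(1)}$, (2) shows that $\mathcal E$ holds w.h.p. for a suitable constant $D=D(c)$.

Define $\sigma_0$ by $(1-\sigma_0)^{-D}=e^{c/2}$, and fix $(\mathbf M,\mathbf G)$ satisfying $\mathcal E$. For a $(\sigma_0,\lambda)$-sample with $\lambda\le n^{-c/2}$, the minimum in Definition 2 is attained by its second term. Thus, for distinct $j,j'\in J$ and $i\notin S'_j$,
$$\begin{aligned}\Pr(i\in R,\ j\in C)&=\sigma_0\lambda,\\ \Pr(i\in R,\ j,j'\in C)&\le\sigma_0\lambda^2(1-\sigma_0)^{-|S'_j\cap S'_{j'}|}\le2\sigma_0\lambda^2.\end{aligned} \tag{4}$$

**Lemma 2.** Suppose $\mathcal E$ holds, and let $k'\ge n^{c/2}$. Suppose that in the columns of $J$ we know all but at most $k'$ ones of each row. Then one round of $\lceil24k'\ln n/\sigma_0\rceil$ samples recovers these columns with probability at least $1-1/n$.

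*Proof.* Use independent $(\sigma_0,1/(4k'))$-samples on $J$, with $S'_j$ recording all known ones. Set an entry $(i,j)$ to 0 if some sample containing $j$ has $y_i=0$, and to 1 otherwise. Every one is decoded correctly.

Let $m_{ij}=0$. By (4), with probability at least $\sigma_0/(8k')$ a sample is aimed at $i$, contains $j$, and contains no unknown one of row $i$. Such a sample has $y_i=0$. The entry is therefore wrong with probability at most $n^{-3}$, and there are at most $n^2$ entries. ∎

The bulk of our samples will use a value of $\sigma$ close to $\rho$.

**Lemma 3.** Fix $\delta\in(0,1)$. Let $\sigma=\rho_{-\delta}$, $\lambda=\Theta(1/k)$ and $m=\Theta(k\ln n)$, and let $I$ be a fixed set of $\Theta(n)$ columns. Draw $R_1,\dots,R_m$ independently as in Definition 2, and put
$$P_{aj}=\lambda(1-\sigma)^{-|S_j|}\,\mathbb 1\{j\text{ is regular},\ S_j\cap R_a=\emptyset\}.$$
Then $P_{aj}\le n^{-\Omega(1)}$, and w.v.h.p. the following hold.

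(a) For every regular $j$ and every $i\notin S_j$, we have $\sum_aP_{aj}\sim m\lambda$ and $\sum_{a:\,i\in R_a}P_{aj}\sim m\sigma\lambda$.

(b) For every $a$ and every $i\in R_a$,
$$\sum_{j\in I:\ (i,j)\text{ erased}}P_{aj}\sim|I|q\lambda,\qquad\sum_{j\in I:\ (i,j)\text{ a hidden one}}P_{aj}\sim|I|pq\lambda.$$

*Proof.* By (3), $P_{aj}\le k^{-\delta+o(1)}$. Given $\mathbf G$, the sums in (a) have independent terms and exactly the stated means, so (2) applies.

For (b), condition on $R_a$, which w.v.h.p. has size $\sigma t+O(t^{2/3})$. Suppose $(i,j)$ is erased, and condition on its value. Column $j$ is then regular with probability $1-o(1)$. Given $|S_j|=r=O(\ln n)$, the set $S_j$ avoids $R_a$ with probability
$$\binom{t-|R_a|}{r}\Big/\binom{t-1}{r}\sim(1-\sigma)^r.$$
Hence the conditional mean of $P_{aj}$ is $(1+o(1))\lambda$. The columns are independent, so (2) applies again. ∎

### B. The two-round strategy

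**Proposition 1.** Assume (1) and fix $\varepsilon>0$. There is a polynomial-time informed one-round strategy with at most $(1+\varepsilon)s^*$ samples whose output, w.h.p., consists only of hidden ones and omits $o(k)$ hidden ones in every row.

The strategy is Algorithm 1, and its analysis is in Appendix A. For a small constant $\delta>0$ and a large constant integer $K$, set
$$\sigma=\rho_{-\delta},\quad\lambda=\frac{K\ln2}{k},\quad\mu=\frac{(1+3\delta)\ln(1/p)}{K},\quad m=\Big\lceil\frac{\mu}{\sigma\lambda}\Big\rceil,\quad\omega_h=\ln\frac1{1-2^{-h/K}}.$$

**Algorithm 1 (First round).**

*Design.* Split $[n]$ into $K^2$ intervals whose sizes differ by at most one. Let $J_b$ be the set of regular columns in interval $b$, with $J_b=\emptyset$ for $b\notin[K^2]$. Draw the following samples independently.

- For $1\le g<K^2+K$, *block* $g$ consists of $m$ *main samples*. These are $(\sigma,\lambda)$-samples on $J_{g-K+1}\cup\dots\cup J_g$.
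- For each $b\in[K^2]$, draw $\lceil k\sqrt{\ln n}\rceil$ *check samples*. These are $(\sigma_0,1/(12k))$-samples on $J_b$.

*Decoding row $i$.* Use only the samples aimed at $i$, and call them positive or negative according to $y_i$. For $b=1,\dots,K^2$, write $V_{<b}=V_1\cup\dots\cup V_{b-1}$ and do the following.

1. Call a main sample *unexplained* if it is positive and disjoint from $V_{<b}$. For each $j\in J_b$ with $(i,j)$ erased, compute
$$W_j=\sum_{h=1}^K\omega_h\cdot\#\{\text{unexplained samples of block }b+h-1\text{ containing }j\}.$$
2. Let $L_b$ consist of those $j$ that lie in no negative main sample and have $W_j\ge(1+\delta)\ln(1/p)$.
3. A check sample $C$ on $J_b$ *confirms* $j$ if it is positive and $C\cap L_b=\{j\}$. Let $V_b$ consist of the columns confirmed at least $(\ln n)^{1/4}$ times.

Output the entries $(i,j)$ with $j\in\bigcup_bV_b$.

The main samples have expected weight of order $1/(pq)$. For $p=\Theta(1/d)$, this exceeds the weight used in [1] by a factor of order $1/q$.

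**Theorem 2.** Assume (1) and fix $\varepsilon>0$. A polynomial-time two-round strategy recovers $\mathbf M$ w.h.p. from at most $(1+\varepsilon)s^*$ samples.

*Proof.* Apply Proposition 1 with $\varepsilon/2$. Then apply Lemma 2 with $J=[n]$ and $k'=\varepsilon'k$, using the visible ones and the ones just found. Since $s^*=\Theta(k\ln n)$, the second round costs at most $\varepsilon s^*/2$ for a small enough constant $\varepsilon'$. ∎

When $q\to0$, we have $\rho\sim1-k^{-1/(tp)}$. Theorems 1 and 2 then give the threshold stated in the abstract.

## IV. Bounds for one-round recovery

We now separate the benefit of seeing $\mathbf G$ from the benefit of a second round. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Theorem 3.** Assume (1), fix $\varepsilon\in(0,1)$, and let $s_0=np\ln(tk)/\ln^22$. Every oblivious strategy with at most $(1-\varepsilon)s_0$ samples succeeds with probability $o(1)$. A polynomial-time oblivious strategy succeeds w.h.p. with at most $(1+\varepsilon)s_0$ samples.

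**Theorem 4.** Assume (1), fix $\varepsilon\in(0,1)$, and let $s_1=k\ln(tk)/\rho$. The following hold for informed one-round strategies.

(a) If $q\to0$, every strategy with at most $(1-\varepsilon)s_1/\ln^22$ samples succeeds with probability $o(1)$.

(b) A polynomial-time strategy succeeds w.h.p. with at most $(1+\varepsilon)e\,s_1$ samples.

(c) If $tq\to0$, a polynomial-time strategy succeeds w.h.p. with at most $(1+\varepsilon)s_1/\ln^22$ samples.

**Corollary 1.** Under (1), the optimal oblivious strategy needs $\Theta(1/q)$ times as many samples as the optimal adaptive one. If $q\to0$, informed one-round strategies need at least $1/\ln2-o(1)$ times as many as the optimal adaptive one.

*Proof.* We have $s_0=\Theta(np\ln n)$ and $s^*=\Theta(npq\ln n)$. Also, $t\ge1/p$ gives $s_1/\ln^22\ge s^*/\ln2$. Apply Theorems 1–4. ∎

## V. Conclusion

In the regime (1) with $q\to0$, the best achievable rate in MCGT is asymptotically $1-k^{-1/(tp)}$ bits per row and sample. Two rounds are necessary and sufficient to reach it. Samples chosen without seeing the missing matrix lose a factor of order $1/q$.

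Two constants remain open. For fixed $q$, the adaptive bounds differ by a factor $1+O(q)$. For one informed round with $q\to0$ but $tq\not\to0$, the bounds differ by $e\ln^22<1.31$. We have not treated matrices with $tp\gg\log n$.

## Appendix A: Proof of Proposition 1

**Parameters.** The function $2^{x-1}\ln\frac1{1-2^{-x}}$ is decreasing and integrable on $(0,1]$. Hence, as $K\to\infty$,
$$I_K:=\frac1K\sum_{h=1}^K2^{h/K-1}\omega_h\longrightarrow\frac1{2\ln2}\int_1^2\ln\frac{y}{y-1}\,dy=1.$$
The check samples number $o(s^*)$, and the main samples number
$$(K^2+K-1)m\le(1+o(1))\frac{(1+1/K)(1+3\delta)}{1-\delta}\,s^*.$$
Choose $\delta$ small and then $K$ large, so that the total is at most $(1+\varepsilon)s^*$ and $(1+3\delta)I_K>1+2\delta$.

**Setup.** Condition on $\mathbf M$, $\mathbf G$ and the row sets of the main samples. Assume $\mathcal E$ and the conclusions of Lemma 3 for every block and interval. Let $x_{aj}$ indicate that main sample $a$ contains column $j$. These indicators are independent with means $P_{aj}$, where we reset $P_{aj}=0$ outside the columns allowed in the block of $a$.

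Fix a row $i$. From now on, $a$ ranges over the main samples aimed at $i$. A *target* is a regular column erased in row $i$. Let $U_b$ be the set of targets in $J_b$ with value 1, and let $U=\bigcup_bU_b$. A sample aimed at $i$ is positive exactly when it meets $U$.

For a target $j$, the *$j$-mass* of a set of main samples is the sum of $P_{aj}$ over that set. For $u\in U$, let $P_j(u)=\sum_aP_{aj}x_{au}$ be the $j$-mass of the samples containing $u$.

By Lemma 3, a target $j\in J_b$ gives mass $(1+o(1))\mu$ to each of the blocks $b,\dots,b+K-1$. Also, $\sum_{u\in U_b}P_{au}\sim(\ln2)/K$ for each $a$ in these blocks. By (2), w.v.h.p. each $u\in U$ lies in at most $\ln^2n$ of the samples $a$, and for every target $j$,
$$P_j(u)\le\ln^2n\cdot\max_aP_{aj}\le n^{-\Omega(1)},\qquad\sum_{u\in U}P_j(u)=O(\ln n). \tag{5}$$

At step $b$, call a main sample *fresh* if it avoids $U_{<b}=U_1\cup\dots\cup U_{b-1}$. Put $\beta_h=2^{-\min(K-h,\,b-1)/K}\ge2^{h/K-1}$. A sample of block $b+h-1$ is fresh with probability $\beta_h+o(1)$, and negative with probability at least $\beta_h2^{-h/K}-o(1)$. Different samples are independent. Hence, w.v.h.p., for every target $j\in J_b$, within this block
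$$\begin{aligned}j\text{-mass of the fresh samples}&=(\beta_h+o(1))\mu,\\ j\text{-mass of the negative samples}&\ge(\beta_h2^{-h/K}-o(1))\mu.\end{aligned} \tag{6}$$

We prove by induction on $b$ that, w.v.h.p.,
$$V_b\subseteq U_b,\qquad|U_b\setminus V_b|=o(k),\qquad\sum_{u\in U_b\setminus V_b}P_j(u)=o(\ln n)\ \text{ for every target }j. \tag{7}$$
Assume (7) for all earlier indices.

**Step 1: almost all ones are listed.** For $u\in U_b$, define $W_u^*$ as $W_u$ with fresh samples in place of unexplained ones. A fresh sample containing $u$ is positive and avoids $V_{<b}\subseteq U_{<b}$, so $W_u\ge W_u^*$. Therefore
$$U_b\setminus L_b\subseteq F:=\{u\in U_b:\ W_u^*<(1+\delta)\ln(1/p)\}.$$

Condition only on the indicators of the columns in $U_{<b}$, and assume the first line of (6), which they determine. Each $W^*_u$ is now a sum of independent bounded terms involving only column $u$. Its mean is at least $(1-o(1))K\mu I_K\ge(1+2\delta)\ln(1/p)$. By (2), $\Pr(u\in F)\le\eta$ for some $\eta=n^{-\Omega(1)}$, and we may take $\eta\ge k^{-1/2}$. These events are independent, so $|F|=O(\eta k)$ w.v.h.p.

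The variable $P_j(u)$ increases with the indicators of column $u$, while $\mathbb 1\{u\in F\}$ decreases. Harris's inequality gives
$$\mathbb E\sum_{u\in F}P_j(u)\le\eta\sum_aP_{aj}\sum_{u\in U_b}P_{au}=O(\eta\ln n).$$
Different columns $u$ contribute independently. Truncating their contributions at the first bound in (5) changes nothing w.v.h.p., so (2) gives $\sum_{u\in F}P_j(u)=o(\ln n)$ w.v.h.p.

**Step 2: the list is short.** Condition on the earlier check samples and on all indicators except those of the columns in $J_b\setminus U_b$. This determines the main outcomes in row $i$, the set $V_{<b}$, and whether (6) and the induction hypothesis hold.

Let $j\in J_b\setminus U_b$ be a target. An unexplained sample either is fresh and positive, or meets $U_{<b}\setminus V_{<b}$. All negative samples are fresh. By (6) and (7), the unexplained samples of block $b+h-1$ therefore have $j$-mass at most $(\beta_h(1-2^{-h/K})+o(1))\mu$. Independence gives
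$$\begin{aligned}&\mathbb E\big[e^{W_j}\,\mathbb 1\{j\text{ lies in no negative main sample}\}\big]\\&\quad\le\exp\Big(\mu\sum_{h=1}^K\beta_h\big[(e^{\omega_h}-1)(1-2^{-h/K})-2^{-h/K}\big]+o(\ln n)\Big).\end{aligned}$$
Every square bracket in the sum vanishes by the choice of $\omega_h$. Markov's inequality yields $\Pr(j\in L_b)\le p^{1+\delta}n^{o(1)}$.

There are at most $2nq$ targets, so $|L_b\setminus U_b|$ is a sum of independent indicators with mean $o(k)$. Hence $|L_b|\le3k$ w.v.h.p.

**Step 3: the checks remove every zero and few ones.** Condition on everything except the check samples on $J_b$. This fixes $L_b$ and $F$.

A sample that confirms $j\in L_b\setminus U_b$ must also contain a column of $U_b\setminus L_b\subseteq F$. By (4), the expected number of confirmations of $j$ is $O(\eta\sqrt{\ln n})$. By (2), it reaches $(\ln n)^{1/4}$ with probability $n^{-\omega(1)}$. Thus $V_b\subseteq U_b$ w.v.h.p.

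By (4) and $|L_b|\le3k$, each check sample confirms a given $u\in L_b\cap U_b$ with probability at least $\sigma_0/(24k)$. The number of confirmations is binomial with mean $\Omega(\sqrt{\ln n})$, so $u$ is rejected with probability $o(1)$.

Each sample confirms at most one column, so the balls-and-bins form of (2) applies to the rejections. W.v.h.p. there are $o(k)$ of them and, by (5), their weights $P_j(u)$ sum to $o(\ln n)$. Together with Step 1, this proves (7).

The induction has a constant number of steps, so (7) holds w.v.h.p. for all $b$ and all rows. The irregular columns contain a further $o(k)$ hidden ones per row. This proves Proposition 1. ∎

## Appendix B: Proof of the lower bounds in Theorems 3 and 4

Call a hidden one *removable* if changing it to 0 changes no outcome. The posterior probability of a consistent completion with $r$ hidden ones is proportional to $(p/(1-p))^r$. The maximum a posteriori decoder, which is optimal, therefore fails whenever there is a removable hidden one. It suffices to find one w.h.p.

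Set $\xi=1/\ln^2n$ and
$$f(x)=\sup_{0<y\le x}\big(-y\ln(1-e^{-y})\big),\qquad f(0)=0.$$
Then $f$ is nondecreasing and $f(x)\to0$ as $x\to0$. Also $f\le\ln^22$, since $-y\ln(1-e^{-y})$ is largest at $y=\ln2$. In ordinary group testing, a defective is *disguised* if each test containing it contains another defective.

**Lemma 4.** Let each of $N\le n^2$ items be defective independently with probability $\xi$. Let $T_1,\dots,T_m$ be fixed tests, with $m=O(N/\ln n)$. Suppose that $\sum_af(\xi|T_a|)\le\xi N\Lambda$ and $Ne^{-\Lambda}\ge n^{\Omega(1)}$. Then w.h.p. at least $Ne^{-\Lambda}n^{-o(1)}$ defectives are disguised.

*Proof.* Tests with more than $\ln^4n$ items contain two defectives w.v.h.p., so we discard them. At most $m$ items lie in more than $\ln^4n$ remaining tests. Delete these items, and call the resulting tests $T'_a$. An item is *eligible* if it was not deleted and is not alone in any $T'_a$. At most $2m$ items are ineligible.

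For an eligible item $v$, let $D_v$ be the event that $v$ is defective and every $T'_a\ni v$ contains another defective. By Harris's inequality,
$$\Pr(D_v)\ge\xi e^{-\Lambda_v},\qquad\Lambda_v:=-\sum_{a:\,v\in T'_a}\ln\big(1-e^{-\xi(|T'_a|-1)}\big).$$
A test of size $r\ge2$ contributes at most $f(\xi r)/\xi+\ln(2/\xi)$ to $\sum_v\Lambda_v$. Hence $\sum_v\Lambda_v\le N(\Lambda+1)$. Since $\Lambda\le2\ln n$, Markov's inequality leaves $\Omega(N/\sqrt{\ln n})$ eligible items with $\Lambda_v\le\Lambda+\sqrt{\ln n}$.

Every undeleted item shares a test $T'_a$ with at most $\ln^8n$ others. We can therefore greedily select $Nn^{-o(1)}$ of these eligible items whose events $D_v$ depend on disjoint sets of items. Apply (2) to these independent events. ∎

*Proof of the lower bound in Theorem 3.* Fix the samples. Generate $\mathbf M$ by marking each entry with probability $p/\xi$, and then making each marked entry a one with probability $\xi$. Condition on the marks and regard the marked entries as items. W.h.p. their number is $N\sim tnp/\xi$.

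Each pair of a sample $C$ and a row $i$ gives a test, consisting of the items in $\{i\}\times C$. There are $st=O(N/\ln n)$ tests. Since $f\le\ln^22$, Lemma 4 applies with $\Lambda=(1-\varepsilon/2)\ln(tk)$. It gives at least $q^{-1}(tk)^{\varepsilon/2}n^{-o(1)}$ disguised ones. The erasures are independent of $\mathbf M$ and the samples, so w.h.p. one of these is erased. It is removable. ∎

*Proof of Theorem 4(a).* Condition on $\mathbf G$ and the samples. Generate the erased entries of the regular columns by the same two steps, so that w.h.p. there are $N\sim tk/\xi$ items. Form one test for each sample and each of its free rows. There are at most $st=O(N/\ln n)$ tests, and every disguised defective is removable.

Choose a constant $\gamma>0$ with $f(\sqrt\gamma)+2\sqrt\gamma\le\rho\ln^22$, and apply Lemma 1 with $\delta=\varepsilon$. Since $tpq=o(\ln n)$, (2) gives $z_j\le\gamma\varepsilon\ln k$ for all $j$ w.v.h.p. Thus, w.h.p., every sample with at least $\rho_\varepsilon t$ free rows contains at most $\gamma t$ defectives. Given the marks, a sample with more than $2\gamma t/\xi$ items would violate this bound w.v.h.p. Hence, w.h.p., each of these samples has at most $2\gamma t/\xi$ items. Condition on marks with this property.

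The tests of one sample are disjoint, so at most $2\sqrt\gamma\,t$ tests of such a sample satisfy $\xi|T|>\sqrt\gamma$. The sample contributes at most $t(f(\sqrt\gamma)+2\sqrt\gamma)\le\rho t\ln^22$ to $\sum_af(\xi|T_a|)$. Every other sample has fewer than $\rho_\varepsilon t$ tests. Therefore
$$\sum_af(\xi|T_a|)\le s\rho_\varepsilon t\ln^22\le(1-\varepsilon^2)\,tk\ln(tk).$$
Lemma 4 with $\Lambda=(1-\varepsilon^2/2)\ln(tk)$ now gives a removable hidden one w.h.p. ∎

## Appendix C: Proof of the upper bounds in Theorems 3 and 4

In each row, the DD decoder first marks as zeros the visible zeros and the columns that lie in negative samples. It declares an erased entry to be 1 if it is the only unmarked entry of some positive sample, and 0 otherwise. Its only possible errors are missed ones.

**Lemma 5.** Fix $\mathbf M$, $\mathbf G$ and $J\subseteq[n]$. Form $m$ samples by letting each $j\in J$ join the samples given by $\Delta=\Theta(\ln n)$ draws from a distribution $Q_j$ on $[m]$. Suppose all draws are independent and $Q_j(a)\le n^{-\Omega(1)}$.

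Fix a row. Let $U\subseteq J$ be its ones, visible or hidden, and let $J_0\subseteq J$ be its erased zeros. Suppose there are $A\subseteq[m]$, a number $\alpha=\Theta(1)$ in $(0,1]$ and a constant $\nu>0$ such that:

- $Q_j(A)\ge\alpha-o(1)$ for every $j\in J$ erased in this row;
- $\Delta\sum_{j\in U}Q_j(a)\le\nu+o(1)$ and $\Delta\sum_{j\in J_0}Q_j(a)=O(1/p)$ for every $a\in A$;
- $\phi:=(1-\alpha e^{-\nu})^\Delta\le(tk)^{-1-\Omega(1)}$.

Then DD misses a given hidden one $u\in U$ with probability $o(1/(tk))$.

*Proof.* Expose the draws of $U\setminus\{u\}$, and call $a\in A$ *empty* if none of them equals $a$. Each $a\in A$ is empty with probability at least $e^{-\nu}-o(1)$. By the balls-and-bins form of (2), w.v.h.p. the empty samples have $Q_j$-probability at least $\alpha e^{-\nu}-o(1)$ for every $j\in J$ erased in this row.

Next expose the draws of $J_0$. Let $r=\lceil\sqrt{\ln n}\rceil$, and call $j\in J_0$ a *suspect* if at most $r$ of its draws are empty. Even given one of its draws, this has probability at most
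$$\Delta^r(1-\alpha e^{-\nu}+o(1))^{\Delta-1-r}=\phi n^{o(1)}.$$
Sum $Q_u(a)$ over all draws $a\in A$ made by suspects. This sum has mean at most $\phi n^{o(1)}/p=o(1)$, because $t\ge1/p$. Different columns contribute independently, each at most $n^{-\Omega(1)}$. The sum is therefore $o(1)$ w.v.h.p.

Finally, expose the draws of $u$. Except with probability $\phi n^{o(1)}$, one of them is an empty sample $a$ containing no suspect. Separately, (2) shows that w.v.h.p. no $j\in J_0$ has more than $r$ draws among the samples drawn by $u$. When both events hold, every column of $J_0$ in $a$ lies in an empty sample that avoids $u$, and that sample is negative. Hence $a$ identifies $u$. ∎

*Proof of the upper bounds.* Fix a small $\delta>0$ and let $\sigma=\rho_{-\delta}$. We give three designs.

For **Theorem 3**, take $J=[n]$, let each $Q_j$ be uniform, and set
$$\Delta=\lceil(1+\delta)\log_2(tk)\rceil,\qquad m=\lceil np\Delta/\ln2\rceil.$$
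W.h.p. every row has $(1+o(1))np$ ones. Lemma 5 then applies with $A=[m]$, $\alpha=1$ and $\nu=\ln2$.

For **Theorem 4(b)**, let $J$ be the set of regular columns, and set
$$\Delta=\lceil(1+\delta)e\ln(tk)/\sigma\rceil,\qquad m=\lceil k\Delta\rceil.$$
Draw $R_1,\dots,R_m$ as in Lemma 3 with $\lambda=1/k$ and $I=[n]$, and let $Q_j(a)$ be proportional to $P_{aj}$. For row $i$, take $A=\{a:i\in R_a\}$. Columns with a visible one in row $i$ never draw from $A$. By Lemma 3(a), $Q_j(a)=(1+o(1))P_{aj}/(m\lambda)$ and $Q_j(A)\sim\sigma$ when $(i,j)$ is erased. Lemma 3(b) gives the two bounds on the sums, so Lemma 5 applies with $\alpha=\sigma$ and $\nu=1$.

For **Theorem 4(c)**, let $J$ be the set of regular columns with exactly one erased entry, and let $i_j$ be the row of that entry. Set
$$\Delta=\lceil(1+\delta)\log_2(tk)\rceil,\qquad m=\lceil k\Delta/(\sigma\ln2)\rceil.$$
Draw the sets $R_a$ as before, and let $Q_j(a)$ be proportional to $P_{aj}\mathbb 1\{i_j\in R_a\}$. With the same $A$, a column of $J$ erased in row $i$ has $Q_j(A)=1$ and $Q_j(a)=(1+o(1))P_{aj}/(m\sigma\lambda)$ on $A$. By Lemma 3(b), Lemma 5 applies with $\alpha=1$ and $\nu=\ln2$.

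In each case, a union bound over the at most $2tk$ hidden ones shows that DD recovers the columns of $J$ w.h.p.

In the last two designs, a given hidden one lies outside $J$ with probability $o(1)$; part (c) uses $tq\to0$ here. Hence w.v.h.p. each row has $o(k)$ hidden ones outside $J$. Lemma 2 with $k'=\delta k$ recovers these columns from $O(\delta k\ln n)$ further samples, with an implied constant depending only on $c$. These samples use no outcomes, so they belong to the same round. Taking $\delta$ small enough gives the stated counts. ∎
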